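# Optimal Normal Forms and Undecidability for Update Constraints in Inductive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which constraints on a learner's successive conjectures reduce its learning power? For language learning in the limit, this has been studied for short lists of constraints. We consider all constraints given by forbidden patterns of inclusions between conjectures.

Our first result classifies the constraints on *unlearning*, that is, on going back to an earlier conjecture or to a subset of one. We give six normal forms for learners and prove that such a constraint preserves full learning power if and only if one of the six obeys it. For finitely many forbidden patterns, this is decidable.

Our second result is that comparing the learning power of two constraints, each given by finitely many forbidden inclusion patterns, is undecidable, even when the first is fixed. Thus no algorithm can complete the map of update constraints.

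## 1 Introduction

In Gold's model of inductive inference [Gol67], a computable learner reads an enumeration of an unknown language and outputs programs as conjectures. It succeeds if it eventually settles on one program for the language. On the way it may give up a conjecture and later return to it, or retreat from a conjecture to a proper subset. Much of the theory asks whether such behavior can be avoided.

A *cautious* learner never retreats, a *decisive* learner never returns, and a *non-U-shaped* learner never returns to a correct conjecture. Caution reduces learning power [OSW86]. Whether decisiveness does was a long-standing question of Osherson, Stob and Weinstein, answered affirmatively by Baliga, Case, Merkle, Stephan and Wiehagen [BCM+08]. They also showed that U-shapes can be avoided, and that second returns can be avoided. Case and Moelius [CM11] strengthened the result on U-shapes. Carlucci, Jain, Kinber and Stephan [CJKS06] showed that returns to wrong conjectures are necessary, while inverted U-shapes are not.

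Kötzing and Palenta [KP14] determined all pairwise relations between nine constraints. Kötzing and Schirneck [KS16] proposed collecting such maps into an atlas of learning theory, and further maps and normal forms followed, for example in [KSS17, DK20].

These works leave two general questions. Exactly which constraints are *harmless*, in the sense that every learnable class can be learned while obeying them? And is there a method which settles every comparison between constraints?

We study *inclusion constraints*, which forbid patterns of inclusions among the conjectured sets. Six of the nine constraints of [KP14] have this form, and two more have the same power as caution. An *unlearning constraint* is an inclusion constraint which only refers to whether a later conjecture is equal to, or contained in, an earlier one. All the constraints in the second paragraph are of this kind.

**Theorem 11** answers the first question for all unlearning constraints. There are exactly six minimal harmless ones, and an unlearning constraint is harmless iff it is implied by one of them. Figure 1 describes them informally. The results on necessary and avoidable behavior listed above become finite checks against this list. The theorem also gives new trade-offs. For example, U-shapes and second returns cannot be avoided at the same time.

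| Normal form | How conjectures are unlearned |
|---|---|
| $\mathsf{Top}$ | Only $\mathbb N$ is ever unlearned. |
| $\mathsf{Ret}$ | A conjecture is followed by a series of its subsets, of which the last may be a return. |
| $\mathsf N_=$ | Either as in $\mathsf{Top}$, with a target other than $\mathbb N$, or a group of equal conjectures is followed by a series of proper subsets. |
| $\mathsf N_\downarrow$, $\mathsf N_\uparrow$, $\mathsf N_*$ | As in $\mathsf N_=$, with groups resembling a decreasing chain, an increasing chain, or a sunflower. |

*Fig. 1. The six optimal normal forms (see Definition 2).*

**Theorem 15** answers the second question negatively. There are inclusion constraints $\delta,\delta_0,\delta_1,\dots$, each given by a computable finite list of forbidden patterns, for which it is undecidable whether every $\delta$-learnable class is $\delta_n$-learnable. We also embed the power set of $\mathbb N$ into the map (Corollary 14). Large orders of this kind were recently found for a different hierarchy, in which the notion of a correct conjecture varies [CRS26].

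We leave open whether harmlessness is decidable for all finite inclusion constraints.

### 1.1 Techniques

Our normal forms use *poisoning*, in which a conjecture is altered once it is found to be unreliable [BCM+08, CK10, KP14]. The idea of turning it into $\mathbb N$ comes from [BCM+08], and the idea of keeping it finite is used in [KP14]. Four of the six forms need a new device: when a conjecture is poisoned, so are all conjectures made since.

For the lower bounds we sort languages by their least missing element, as in [BCM+08], and use priorities, as in [KP14]. We move the priority argument to the level of the halting oracle, where it becomes a short general lemma. Waiting for a learner to overgeneralize is an idea going back to [Ang80]. We do this on a finite tree of languages at once and analyze the outcome with Ramsey's theorem.

For undecidability we encode computations in finite structures, in the style of Trakhtenbrot. A forbidden pattern only sees boundedly many conjectures. The new point is that poisoned conjectures can be forced to carry a signal along an arbitrarily long computation.

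## 2 Mathematical Preliminaries

We use standard computability theory [Soa87]. The $e$-th partial computable function is $\varphi_e$ and its domain is $W_e$. The finite sets $W_e^0\subseteq W_e^1\subseteq\cdots$ form its computable enumeration. The halting oracle is $\emptyset'$. By the Limit Lemma, every $\emptyset'$-computable function is the pointwise limit of a computable function. Intervals are intervals of natural numbers.

A *sequence over* $L$ is a finite sequence of elements of $L\cup\{\#\}$, where $\#$ is a pause. Its *content* is the set of numbers in it. We write $\lambda$ for the empty sequence, $\sigma\tau$ for concatenation, and $\sigma\subseteq\tau$ if $\tau$ extends $\sigma$.

### 2.1 Learning Criteria

A *language* is a computably enumerable set. A *text* for $L$ is an infinite sequence $T$ with content $L$, and $T[s]$ is its prefix of length $s$. A *learner* is a partial computable function $h$ on finite sequences. It *learns* $L$ if, on every text $T$ for $L$, the sequence $p(s)=h(T[s])$ is total and converges to an index for $L$.

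A *constraint* is a predicate $\delta(p,T)$. We write $[\delta]$ for the collection of classes having a learner which learns each member and satisfies $\delta$ on all its texts. In the notation of [KP14] this is $[\mathbf{TxtG}\delta\mathbf{Ex}]$. The constraint is *harmless* if $[\delta]$ contains every learnable class.

We use two known facts.

- **Locking** [BB75]. If $h$ learns $L$, every sequence over $L$ extends to a *locking sequence*: a sequence $\sigma$ over $L$ with $W_{h(\sigma)}=L$ and $h(\sigma\tau)=h(\sigma)$ for all $\tau$ over $L$.
- **Totality** [KP14, Theorem 2]. Learners for a delayable criterion may be assumed total. Here *delayable* means that success of $p$ on $T$ implies success of $p\circ r$ on $T'$, whenever $r$ is non-decreasing and unbounded, $T$ and $T'$ have the same content, and $\mathrm{content}(T[r(s)])\subseteq\mathrm{content}(T'[s])$ for all $s$.

## 3 Pattern Constraints

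This section defines our constraints and the six normal forms.

**Definition 1.** Let $p$ converge to a correct index. Merge consecutive repetitions of the same index, and replace each remaining index by its language. The resulting finite sequence $(X_1,\dots,X_n)$ is the *run*, and its terms are its *entries*. The last entry is the target language. A *subrun* is a subsequence which keeps the last entry.

The *pattern* of a finite sequence of sets records, for all $i,j$, whether $X_i\subseteq X_j$. Its *shape* records, for all $i<j$, whether $X_j\subseteq X_i$ and whether $X_j=X_i$.

An *inclusion constraint* is given by a set of forbidden patterns, and holds if no subrun has a forbidden pattern. An *unlearning constraint* is given in the same way by a set of forbidden shapes. A constraint is *finite* if it is given by a finite set.

The run of $p\circ r$ is a subrun of the run of $p$. Hence learning under any of these constraints is delayable.

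Consider a statement of the form "for all positions $i_1,\dots,i_k$, $\psi$", where $\psi$ is a Boolean combination of comparisons of positions and inclusions between entries, possibly mentioning the last position. A violation is witnessed by a subrun of length at most $k+1$. So the statement defines a finite inclusion constraint, whose forbidden patterns can be computed. For example:

- $\mathbf{Caut}$ forbids $X_j\subsetneq X_i$ for $i<j$.
- $\mathbf{Dec}$ forbids $X_i=X_k\ne X_j$ for $i<j<k$, and $\mathbf{NU}$ forbids this when $X_i=X_n$.
- $\mathbf{SDec}$ forbids $X_i=X_j$ for $i<j$, and $\mathbf{SNU}$ forbids this when $j=n$.
- $\mathbf{SMon}$ forbids $X_i\not\subseteq X_j$ for $i<j$.

All but the last are unlearning constraints.

**Definition 2.** $\mathsf{Top}$ is the family of shapes of sequences in which each $X_i$ is either $\mathbb N$ or $\{i\}$. Its subfamily $\mathsf{Top}^-$ comes from the sequences whose last entry is not $\mathbb N$.

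A *block* consists of *heads* $H_1,\dots,H_a$, with $a\ge1$, followed by a *tail* $F_1,\dots,F_r$, with $r\ge0$. No $F_l$ is contained in an earlier tail entry, and the sets $I_l=\{i\mid F_l\subseteq H_i\}$ satisfy $I_1\supseteq\dots\supseteq I_r\ne\emptyset$. A sequence *splits into blocks* if it is a concatenation of blocks in which no entry is contained in an entry of an earlier block.

$\mathsf{Ret}$ is the family of shapes which split into blocks with one head each, where only the last entry of a tail may equal its head.

For $\gamma\in\{=,\downarrow,\uparrow,*\}$, the family $\mathsf G_\gamma$ consists of the shapes which split into blocks as follows. No tail entry equals a head, the last block is a single entry or has a nonempty tail, and every block obeys row $\gamma$ of this table.

| $\gamma$ | Heads | Each $I_l$ is |
|---|---|---|
| $=$ | all equal | $[1,a]$ |
| $\downarrow$ | $H_1\supsetneq\dots\supsetneq H_a$ | an initial segment of $[1,a]$ |
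| $\uparrow$ | none contained in an earlier one | a final segment of $[1,a]$ |
| $*$ | none contained in an earlier one | $[1,a]$ or a singleton |

We put $\mathsf N_\gamma=\mathsf{Top}^-\cup\mathsf G_\gamma$. The *six normal forms* are $\mathsf{Top}$, $\mathsf{Ret}$ and the four families $\mathsf N_\gamma$.

**Lemma 3.** All these families are closed under subruns. None of the six normal forms is contained in another.

*Proof.* Closure is clear for $\mathsf{Top}$ and $\mathsf{Top}^-$. Deleting entries of a block preserves its conditions, except that some final tail entries may no longer lie in any head. These become blocks of one entry each.

Each of the following shapes lies in the named form and in none of the other five. To check this, note that an entry containing a later entry has to be a head, or, in $\mathsf{Top}$, has to be $\mathbb N$.

- $\mathsf{Top}$: $(A,A,A)$.
- $\mathsf{Ret}$: $(A,A,B,B)$ with $B\not\subseteq A$.
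- $\mathsf N_=$: $(A,A,F,B)$ with $F\subsetneq A$ and $B\not\subseteq A$.
- $\mathsf N_\downarrow$: $A_1\supsetneq A_2\supsetneq A_3$.
- $\mathsf N_\uparrow$: an $\uparrow$-block with three heads, $I_1=\{1,2,3\}$ and $I_2=\{2,3\}$.
- $\mathsf N_*$: a $*$-block with two heads, $I_1=\{1,2\}$ and $I_2=\{1\}$. ∎

An unlearning constraint *allows* a family if none of its forbidden shapes lies in the family. By Lemma 3, every run with a shape in that family then satisfies the constraint.

## 4 Normal Forms

Here we show that each of the six forms can be attained. Fix a total learner $h$ for a class $\mathcal L$. For the text $T$ being read, put $D_s=\mathrm{content}(T[s])$.

Call $\sigma$ *$s$-stable on* a finite set $D$ if $h(\sigma\tau)=h(\sigma)$ for all $\tau$ over $D$ of length at most $s$. Fix a computable list which starts with $\lambda$ and contains every finite sequence infinitely often. We move a pointer along this list, starting at $\sigma_0=\lambda$. If $\sigma_{s-1}$ is $s$-stable on $D_s$, let $\sigma_s=\sigma_{s-1}$. Otherwise we call $s$ a *switch*, and let $\sigma_s$ be the next item whose content lies in $D_s$.

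The *guess at time $t$* has the approximations
$$A^s=D_t\cup W^s_{h(\sigma_t)}.$$
It has *failed by $s$* if $\sigma_t$ is not $s$-stable on $A^s$. This is decidable, and once true it remains true for larger $s$. The *value* $A$ of the guess is the union of $D_t$ and all $A^s$ such that it has not failed by $s$. An index for $A$ is computable from $T[t]$. Once failure is observed, $A$ is a known finite set.

**Lemma 4.** Let $T$ be a text for $L\in\mathcal L$.

1. There are only finitely many switches.
2. If there is no switch after $t$, the guess at time $t$ never fails and has value $L$.
3. If $s$ is the first switch after $t$, and the guess at time $t$ has not failed by $s$, then $D_s$ is not contained in its value.

*Proof.* With infinitely many switches, the pointer would reach a locking sequence for $L$ after its content had appeared. It would stop there forever. This proves 1.

If there is no switch after $t$, no extension of $\sigma_t$ over $L$ changes the conjecture of $h$. Since $h$ learns $L$, the sequence $\sigma_t$ is locking. This gives 2.

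In 3, the value is the increasing union of those $A^{s'}$ with $s'\ge s$ for which the guess has not failed. The sequence $\sigma_t$ is $s$-stable on each of them, but not on $D_s$. So none of them contains the finite set $D_s$. ∎

Our learners *issue* entries, at most one at each time, and always output the index of the latest. We pad each index with its time of issue. The issued entries then form the run.

**Theorem 5.** Every learnable class has a learner whose runs have shapes in $\mathsf{Top}$, and in $\mathsf{Top}^-$ when the target is not $\mathbb N$. It also has a learner whose runs have shapes in $\mathsf{Ret}$.

*Proof.* The first learner issues an entry at time $0$ and at every switch. The entry enumerates the value of the current guess, and all of $\mathbb N$ if that guess ever fails. By Lemma 4, the last entry is correct. Every entry contains the data at its time of issue. So by Lemma 4(3), an entry different from $\mathbb N$ contains no later entry. This gives the required shape.

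The second learner issues the value $A$ of the guess at time $0$ and waits for the next switch $s$. If the guess has not failed by $s$, it issues the value of the guess at time $s$ and proceeds in the same way. Otherwise it knows the finite set $A$. From time $s$ on, as long as the data lie in $A$, it issues the current data set, once for each such set. When the data leave $A$, it issues the value of the current guess and proceeds as before.

A switch occurs between any two issued guesses, so there is a last one. If no switch follows it, it is correct. Otherwise the data remain in a finite set $A$ forever, and the last data set issued is correct.

Each issued value, together with the data sets following it, is a $\mathsf{Ret}$-block. A new block begins only when the data are not contained in the previous head, and all later entries contain these data. Hence the run splits into these blocks. ∎

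If $\mathbb N$ belongs to the class, a conjecture poisoned to $\mathbb N$ may turn out to be correct. The next theorem avoids this by poisoning whole stretches of the run.

**Theorem 6.** Let $\mathcal L$ be learnable with $\mathbb N\in\mathcal L$, and let $\gamma\in\{=,\downarrow,\uparrow,*\}$. Then $\mathcal L$ has a learner whose runs have shapes in $\mathsf G_\gamma$.

*Proof.* Let $E$ be the content of a locking sequence of $h$ for $\mathbb N$. Then $\mathbb N$ is the only member of $\mathcal L$ containing $E$.

Each entry has a *goal*, a set which may be replaced finitely often. Issued guesses are *live* until they are reset. The learner is either *guessing*, or *waiting* with a finite *fence* $U$. At time $0$ it issues the current guess, with its value as goal, and is guessing. At each time $s>0$ it performs two steps.

**Step 1 (reset).** If some live guess has failed by $s$, take the earliest, issued at time $t_0$. Let $b\ge s$ be least with $D_{t_0}\cup E\subseteq[0,b)$. Each entry issued at a time $t\in[t_0,s)$ ceases to be live and receives a new goal:

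| $\gamma$ | $=$ | $\downarrow$ | $\uparrow$ | $*$ |
|---|---|---|---|---|
| New goal | $[0,b)$ | $[0,b+s-t]$ | $[0,b+t]$ | $[0,b)\cup\{b+t\}$ |

The learner is now waiting, with $U=[0,b+s]$.

**Step 2 (issue).** Suppose the learner is waiting and $D_s\subseteq U$. It issues a *data entry* with goal $D_s$, provided that $E\not\subseteq D_s$ and $D_s$ is not the goal of the latest entry.

Suppose instead that it is waiting and $D_s\not\subseteq U$, or that it is guessing and $s$ is a switch. It issues the guess at time $s$, with its value as goal, and is then guessing.

*Claim 1.* An index for the last goal of an entry can be computed at its time of issue $t$.

Only guesses issued by time $t$ can reset this entry, each at most once. Their failure times and resets depend only on $T[t]$. The program for the entry simulates these resets. At stage $s$ it runs the enumeration of the current goal for $s$ steps and lists the numbers below $s$ which appear. A goal assigned at stage $s$ contains $[0,s)$, and hence everything listed before. So the program enumerates exactly the last goal. This proves the claim.

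*Claim 2.* The learner learns every $L\in\mathcal L$.

Guesses issued at or after the last switch never fail. So there are finitely many resets, and then finitely many guesses. If the learner ends up guessing, its last guess is never reset and is followed by no switch. It is correct by Lemma 4. If the learner ends up waiting, then $L$ is finite and so $E\not\subseteq L$. Its last entry is then the data entry $L$. This proves the claim.

It remains to find the shape. The intervals $[t_0,s)$ of any two resets are disjoint or nested, because reset guesses are no longer live. Thus the run is a concatenation of pieces of two kinds:

- a guess which is never reset;
- the entries of a maximal reset interval, followed by the data entries issued before the next guess.

All entries of a piece contain the data at the start of that piece. When the next piece starts, the data are contained in none of them. For the first kind this follows from Lemma 4(3), since the guess never fails. For the second kind it holds because the data have left $U$. So no entry lies in an entry of an earlier piece.

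In a piece of the second kind, take the reset entries as heads. The subsequent data entries increase strictly. None equals a head, since heads contain $E$. The new goals give exactly the conditions in row $\gamma$ of Definition 2. Data entries lying in no head form blocks of their own. Finally, the last entry is an unreset guess or a data entry. The shape is therefore in $\mathsf G_\gamma$. ∎

## 5 Unavoidable Unlearning

We now prove that the six forms cannot be improved. We first give a lemma for combining infinitely many diagonalizations in one learnable class.

Fix $c\in\mathbb N$. The *ID* of a set $X$ is
$$\mathrm{id}(X)=\min\{x\ge c\mid x\notin X\},$$
or $\infty$ if there is no such $x$. A *module* consists of a finite set $Y$ of numbers and a total learner $g_z$ for each $z\in Y$. The module *covers* $L$ if $\mathrm{id}(L)\in Y$ and $g_{\mathrm{id}(L)}$ learns $L$.

**Lemma 7.** For all $q$ and all $y\ge\max(q,c)$, let $M(q,y)$ be a module whose set $Y(q,y)$ lies in $[y,\infty)$. Suppose that $\emptyset'$ can decide from $q,y,z$ whether $z\in Y(q,y)$, and if so compute a program for the corresponding learner.

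Then there is a learnable class $\mathcal L$ of languages with finite IDs such that, for every $q$, there is a $y$ for which $\mathcal L$ contains all languages covered by $M(q,y)$.

*Proof.* We work with oracle $\emptyset'$. Each $q$ has a base $y_q$, initially $\max(q,c)$. Process $z=c,c+1,\dots$ in order. If some $q\le z$ has $z\in Y(q,y_q)$, award $z$ to the least such $q$. Let $G_z$ be its module's learner for $z$, and replace $y_{q'}$ by $\max(y_{q'},z+1)$ for all $q'>q$. If there is no such $q$, let $G_z$ be a constant learner.

Modules are finite, so by induction on $q$ each base changes finitely often. Let $y$ be the final base of $q$, and let $z\in Y(q,y)$. Since $z\ge y$, the base already equals $y$ when $z$ is processed. No smaller number receives $z$, as this would raise the base. So $q$ receives $z$.

Let $\mathcal L$ consist of all $L$ with finite ID which $G_{\mathrm{id}(L)}$ learns. On a text for such an $L$, the ID of the data converges to $\mathrm{id}(L)$. By the Limit Lemma we can compute programs converging to one for $G_{\mathrm{id}(L)}$. At time $s$, output the value of the current program on the longest prefix of $T[s]$ on which it halts within $s$ steps, or $0$ if there is none. This learns $L$. ∎

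Below, $q$ codes a pair $(e,\sigma)$ and exceeds all numbers in $\sigma$. For finite $Z$, let $g[j,Z]$ be the learner which outputs $j$ if the data contain $Z$, and a canonical index for the data otherwise. It learns every finite set not containing $Z$. It also learns $W_j$ if $Z\subseteq W_j$.

We first treat classes without $\mathbb N$.

**Lemma 8.** For every $k$ there is a learnable class $\mathcal L$ with $\mathbb N\notin\mathcal L$ and the following property. For each learner $f$ of $\mathcal L$ and each $\sigma$, there are $\tau\supseteq\sigma$ and a set $Z$ of $k+1$ numbers not in $\tau$ such that:

1. $\mathrm{content}(\tau)\cup Z'\in\mathcal L$ for all $Z'\subsetneq Z$;
2. $J=W_{f(\tau)}$ contains $\mathrm{content}(\tau)\cup Z$ and belongs to $\mathcal L\cup\{\mathbb N\}$.

*Proof.* Take $c=0$. To define $M(q,y)$, let $V=\mathbb N\setminus\{y\}$. Ask $\emptyset'$ whether there are $\tau\supseteq\sigma$ and a set $Z$ of $k+1$ numbers not in $\tau$ with $\varphi_e(\tau)$ defined,
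$$[0,y)\subseteq\mathrm{content}(\tau)\quad\text{and}\quad \mathrm{content}(\tau)\cup Z\subseteq V\cap W_{\varphi_e(\tau)}.$$

If not, the module has $Y=\{y\}$ and a constant learner for $V$. If so, take the first such pair found and put $J=W_{\varphi_e(\tau)}$. Let $Y=\{y,\mathrm{id}(J)\}\setminus\{\infty\}$, with the learner $g[\varphi_e(\tau),Z]$ for each member. Membership in $Y$ is $\emptyset'$-decidable.

Let $\mathcal L$ come from Lemma 7, and let $f=\varphi_e$ learn it. Consider the module provided for $(e,\sigma)$. If the answer were no, then $V\in\mathcal L$. A locking sequence for $V$ extending $\sigma$ and containing $[0,y)$ would then give the answer yes. So the answer is yes. The module covers the sets in 1, and it covers $J$ unless $J=\mathbb N$. ∎

For classes containing $\mathbb N$ there is a second possible outcome: many conjectures with a large common part.

**Lemma 9.** Let $k,m\ge2$ and $E=[0,c)$. There is a learnable class $\mathcal L$ with $\mathbb N\in\mathcal L$ and the following property. Let $f$ learn $\mathcal L$, let $\sigma$ omit exactly $u\ge m(k+1)$ elements of $E$, and put $w=\lfloor u/m\rfloor$. Then there are $\tau\supseteq\sigma$, omitting at least $w$ elements of $E$, and a set $Z$ of $k+1$ numbers not in $\tau$, such that:

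1. $\mathrm{content}(\tau)\cup Z'\cup P\in\mathcal L$ whenever $Z'\subsetneq Z$, $|P|\le k$ and $P\cap Z=\emptyset$;
2. one of the following holds.
   - (a) $J=W_{f(\tau)}$ belongs to $\mathcal L$, contains $\mathrm{content}(\tau)\cup Z$, and omits at least $w$ elements of $E$.
   - (b) There are $\sigma\subseteq\tau_1\subseteq\dots\subseteq\tau_m=\tau$ such that the indices $f(\tau_i)$ are distinct and each $W_{f(\tau_i)}$ contains $\mathrm{content}(\tau)\cup Z$.

*Proof.* We define $M(q,y)$, letting it be empty if $u<m(k+1)$. Put
$$V_\lambda=(\mathrm{content}(\sigma)\cap E)\cup([c,\infty)\setminus\{y\}).$$
Let $\tau_\lambda$ be $\sigma$ followed by the numbers in $[c,y)$.

Let $\mathcal C$ consist of the sets obtained from $V_\lambda$ by adding $i$ new elements of $E$ and deleting $i$ numbers above $y$, where $1\le i\le m$. All have ID $y$, and none contains $E$. The class $\mathcal C$ is learnable, uniformly in $q$ and $y$. Indeed, the elements of $E$ seen so far determine $i$ in the limit, and the deleted numbers are the least $i$ unseen numbers above $y$.

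Consider the finite tree of depth $m$ with root $\lambda$ defined as follows. A node $\pi$ of depth less than $m$ has the children $\pi dj$, where $1\le j\le m$ and $d\in E\setminus\mathrm{content}(\sigma)$ has not been used on the path to $\pi$. A *certificate* consists of a set $Z$ and, for every non-root node $\rho$, a set $V_\rho$ and a sequence $\tau_\rho$ over $V_\rho$, subject to these conditions.

- **(C1)** $V_{\pi dj}$ results from $V_\pi\cup\{d\}$ by deleting one element above $y$, and $\tau_\pi\subseteq\tau_{\pi d1}\subseteq\dots\subseteq\tau_{\pi dm}$.
- **(C2)** The values $\varphi_e(\tau_\rho)$ are defined and distinct. Write $H_\rho=W_{\varphi_e(\tau_\rho)}$.
- **(C3)** $Z$ consists of $k+1$ numbers which lie in every $V_\rho\setminus E$ and occur in none of the sequences. Each $H_\rho$ contains every element of $V_\rho$ which lies in $Z$ or occurs in one of the sequences.

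A certificate is a finite object, and the set of certificates is computably enumerable.

*Claim 1.* If $\varphi_e$ learns $\mathcal C$, a certificate exists.

Treat the nodes in an order where parents and earlier siblings come first. At each node delete a number larger than $y$ and all numbers used so far. The sequence which has to be extended then lies in $V_\rho$. Extend it to a locking sequence $\tau_\rho$ for $V_\rho$. The sets $H_\rho=V_\rho$ are distinct. Finally, choose $Z$ above all numbers used. This proves the claim.

If there is no certificate, the module has $Y=\{y\}$ and the learner for $\mathcal C$.

Otherwise fix the first certificate found. Let $y'$ exceed by $k+1$ the maximum of $y$, the elements of $Z$, and all numbers in its sequences. Put $[y,y']$ into $Y$, with the learner which always conjectures the data.

Call $H_\rho$ *rich* if it omits fewer than $w$ elements of $E$. If some non-rich $H_\rho$ has finite ID, let $J=H_\rho$ be the first one among those of least ID. Add $\mathrm{id}(J)$ to $Y$, and make $g[\varphi_e(\tau_\rho),Z]$ the learner for this ID, replacing any earlier choice. Note that $\mathrm{id}(J)\ge y$. The oracle can decide richness, and can decide whether a given $z$ is this least ID. So Lemma 7 applies.

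From the resulting class remove all languages containing $E$, and add $\mathbb N$. This class $\mathcal L$ is learnable: switch to a fixed index for $\mathbb N$ once all of $E$ has appeared.

Let $f=\varphi_e$ learn $\mathcal L$, and consider the module provided for $(e,\sigma)$. It has a certificate, since otherwise $\mathcal C\subseteq\mathcal L$, contradicting Claim 1.

Every $\tau_\rho$ omits at least $u-m\ge w>k$ elements of $E$. For $\tau=\tau_\rho$, the sets in 1 therefore do not contain $E$. They do not contain $Z$, and their IDs lie in $[y,y']$. So 1 holds for every $\tau_\rho$.

If $J$ exists, (a) holds. Otherwise every $H_\rho$ is rich or contains $[c,\infty)$.

*Case 1: For some $\pi$ and $d$, all of $H_{\pi d1},\dots,H_{\pi dm}$ contain $[c,\infty)$.* The sets $V_{\pi dj}$ agree on $E$. By (C3), the sequences $\tau_{\pi d1},\dots,\tau_{\pi dm}$ give (b).

*Case 2: Otherwise.* For every $\pi$ and $d$, some $H_{\pi dj}$ is rich. We choose a path $\rho_1,\dots,\rho_m$ of nodes with rich sets. At step $i$, choose an unused $d\in E\setminus\mathrm{content}(\sigma)$ which lies in $H_{\rho_1},\dots,H_{\rho_{i-1}}$. This is possible because at most $(i-1)w<u$ choices are excluded. Then choose a rich child for this $d$.

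Every number in $\tau_{\rho_m}$ either lies in $V_{\rho_i}$ or is one of the elements $d$ chosen after step $i$. In both cases it lies in $H_{\rho_i}$. So $\tau_{\rho_1},\dots,\tau_{\rho_m}$ give (b). ∎

The four values of $\gamma$ come from the next lemma, a variant of the known results on unavoidable traces of set systems [BB05].

**Lemma 10.** For every $k$ there is an $m$ such that every sequence of $m$ sets has a subsequence $H_1,\dots,H_k$ of one of these types.

- ($=$) All $H_i$ are equal.
- ($\downarrow$) $H_1\supsetneq\dots\supsetneq H_k$.
- ($\uparrow$) For each $i<k$, some $x_i\notin H_i$ lies in all $H_j$ with $j>i$.
- ($*$) For each $i$, some $x_i$ lies in $H_i$ and in no other $H_j$.

*Proof.* Ramsey's theorem for pairs gives ($=$), ($\downarrow$), or an arbitrarily long subsequence with elements $x_{ij}\in H_j\setminus H_i$ for all $i<j$. In the last case apply Ramsey's theorem for triples. We obtain $H_0,\dots,H_{k+1}$ such that each of the statements $x_{il}\in H_j$ and $x_{ij}\in H_l$ has the same truth value for all $i<j<l$.

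If the first is true, $x_i=x_{i,k+1}$ gives ($\uparrow$). If the second is true, $x_i=x_{i,i+1}$ gives ($\uparrow$). If both are false, $x_i=x_{0i}$ gives ($*$). ∎

We can now prove the classification.

**Theorem 11.** An unlearning constraint is harmless if and only if it allows at least one of
$$\mathsf{Top},\quad\mathsf{Ret},\quad\mathsf N_=,\quad\mathsf N_\downarrow,\quad\mathsf N_\uparrow,\quad\mathsf N_*.$$
Viewed as constraints on shapes, these are exactly the minimal harmless unlearning constraints.

*Proof.* Allowing $\mathsf{Top}$ or $\mathsf{Ret}$ suffices by Theorem 5. Allowing $\mathsf N_\gamma$ suffices by Theorem 5 for classes without $\mathbb N$, and by Theorem 6 for classes with $\mathbb N$. The second assertion follows from the first and Lemma 3.

Suppose that $\delta$ allows none of the six. Then we can choose forbidden shapes in one of two ways:

- **(A)** one in $\mathsf{Top}^-$ and one in $\mathsf{Ret}$;
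- **(B)** one in $\mathsf{Top}$, one in $\mathsf{Ret}$, and one in each $\mathsf G_\gamma$.

Let $k\ge2$ bound their lengths. Fix a splitting into blocks for each chosen shape other than the first.

In (A), take $\mathcal L$ from Lemma 8. In (B), take $m\ge2$ from Lemma 10. Choose $c$ so large that up to $6k$ applications of $u\mapsto\lfloor u/m\rfloor-2k$ to $c$ never give a value below $m(k+1)$, and take $\mathcal L$ from Lemma 9.

Let $f$ be any learner of $\mathcal L$. We build a text in rounds, *selecting* entries of its run for the chosen shapes. To *lock on* $L\in\mathcal L$ means to extend the current sequence to a locking sequence of $f$ for $L$.

A round starts with the current sequence $\sigma$, initially $\lambda$. Apply Lemma 8 or 9 to obtain $\tau$ and $Z$. Along $\tau$, the learner conjectures either the set $J$ or the $m$ sets of Lemma 9(2b). Call these the *offered* sets. Extend the current sequence to $\tau$ and lock on $F_0=\mathrm{content}(\tau)$. Let $Z_l$ consist of the first $l$ elements of $Z$.

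*Case 1: An offered set is $\mathbb N$.* Select it, followed by $F_0$, for the $\mathsf{Top}$ shape.

*Case 2: The offered set is $J\ne\mathbb N$.* We realize the next block of the $\mathsf{Ret}$ shape. If it is a single entry, select $F_0$. Otherwise select $J$ as its head. For $l=1,\dots,r$, lock on $F_l=F_0\cup Z_l$ and select it. If the block ends with a return, use $F_r=J$ instead. All these sets lie in $\mathcal L$, and each $F_0\cup Z_l$ is a proper subset of $J$.

*Case 3: There are $m$ offered sets, none equal to $\mathbb N$.* Lemma 10 gives a subsequence $H_1,\dots,H_k$ of some type $\gamma$. We realize the next block of the $\mathsf G_\gamma$ shape. If it is a single entry, select $F_0$. Otherwise let it have $a$ heads and sets $I_1\supseteq\dots\supseteq I_r$, and select $H_1,\dots,H_a$. For type $\downarrow$, choose $x_i\in H_i\setminus H_{i+1}$. Put $P_l=\emptyset$ if $I_l=[1,a]$, and otherwise put
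$$P_l=\begin{cases}
\{x_i\mid\max I_l\le i<a\},&\text{if }\gamma\text{ is }\downarrow;\\
\{x_i\mid i<\min I_l\},&\text{if }\gamma\text{ is }\uparrow;\\
\{x_i\},&\text{if }\gamma\text{ is }*\text{ and }I_l=\{i\}.
\end{cases}$$
The sets $P_l$ increase with $l$, and for $i\le a$ we have $P_l\subseteq H_i$ iff $i\in I_l$. They are disjoint from $Z$, because each of their elements is missing from some head. Hence the sets $F_l=F_0\cup Z_l\cup P_l$ lie in $\mathcal L$ and increase strictly. None contains $Z$, so none equals a head. Lock on them in turn and select them. This realizes the block.

Stop if a shape has been completed in Case 2 or 3, or if Case 1 has occurred $k$ times. Otherwise end the round as follows. For each set other than $\mathbb N$ selected in this round, append a number outside it. Every set selected later contains these numbers, so it is contained in none of those sets.

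We stop within $6k$ rounds. In (B), a round starting with $u$ omitted elements of $E$ ends with at least $\lfloor u/m\rfloor-2k$. Indeed, $\tau$ omits at least $\lfloor u/m\rfloor$ of them, and so does $J$ in Case 2. The sets $P_l$ add at most $k$ numbers, and so does the end of the round. So Lemma 9 remains applicable.

The selections are distinct entries of the run. This is clear for different sets. Equal heads have distinct indices, and any other equal selections are separated by a different set.

If a shape was completed in Case 2 or 3, its last entry is the language on which we locked last. Extend the sequence to a text for that language. The selected entries form a subrun with a forbidden shape.

If Case 1 occurred $k$ times, we have selected $\mathbb N,F^1,\dots,\mathbb N,F^k$, where no $F^i$ contains a later selection. If the chosen $\mathsf{Top}$ shape lies in $\mathsf{Top}^-$, extend the sequence to a text for $F^k$. Otherwise we are in (B), and we extend it to a text for $\mathbb N$. Either way the chosen shape occurs as a subrun.

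Thus no learner of $\mathcal L$ satisfies $\delta$. ∎

**Corollary 12.** It is decidable whether a finite unlearning constraint is harmless.

*Proof.* Test each forbidden shape for membership in the six families, trying all splittings into blocks. ∎

For example, $\mathbf{SNU}$ allows every $\mathsf N_\gamma$, and forbidding second returns allows $\mathsf{Ret}$. So both are harmless, as shown in [CM11, BCM+08].

On the other hand, $\mathsf{Ret}$ contains $(H,F,H)$ with $F\subsetneq H$, and the other five forms contain $(\mathbb N,\{2\},\mathbb N,\{4\},\dots)$ of every even length. Hence $\mathbf{Dec}$ is restrictive. So is $\mathbf{NU}$ combined with any fixed bound on the number of returns to a single conjecture.

## 6 Undecidability

We now turn to comparisons between inclusion constraints. The following lemma forces a prescribed partial order of conjectures, with additional conjectures in prescribed places.

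**Lemma 13.** Designate some of the positions $1,\dots,\ell$ as *gaps*, so that no two gaps are adjacent and $\ell$ is not a gap. Let $\prec$ be a strict partial order on the other positions, contained in $<$, in which every position directly after a gap is minimal. There is a class $\mathcal H$ with the following properties.

1. $\mathcal H$ has a learner each of whose runs consists of one entry incomparable with all others, followed by entries labelled by increasing positions. For labels $i\ne j$, entry $i$ is contained in entry $j$ iff $i\prec j$, or $j$ is a gap and $i=j+1$.
2. Every learner of $\mathcal H$ has, on some text for a member of $\mathcal H$, a subrun $(X_1,\dots,X_\ell)$ such that $X_i\subseteq X_j$ iff $i\preceq j$ for non-gaps $i,j$, and $X_j\not\subseteq X_\ell$ for every gap $j$.

*Proof.* Effectively partition the positive integers into infinite *columns* $C_\nu$, indexed by tuples $\nu=(e,\sigma_1,\dots,\sigma_{k-1})$ of level $k\le\ell$. Write $\nu|j$ for the initial part of level $j$, and put $\sigma_0=\lambda$. Define
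$$L_\nu=\mathrm{content}(\sigma_{k-1})\cup\bigcup_{j\preceq k}C_{\nu|j},$$
where a gap is related by $\preceq$ only to itself.

We define a forest whose roots are all tuples $(e)$. Let $\nu$ be a node of level $k<\ell$. If $k$ is not a gap, the children of $\nu$ are all $(\nu,\sigma)$ with $\sigma\supseteq\sigma_{k-1}$ over $L_\nu$. If $k$ is a gap, search for such a $\sigma$ for which $W_{\varphi_e(\sigma)}$ contains an element of $C_\nu\setminus\mathrm{content}(\sigma)$. The first one found gives the only child. Let $\mathcal H$ consist of the $L_\nu$ for all nodes which are at a non-gap level or have no child.

For 1, conjecture $\{0\}$ until a number appears. After that, take the $\nu$ of highest level whose column meets the data. Output a fixed index for $L_\nu$, enlarged by the language of its child if $\nu$ is at a gap level and its search succeeds.

The language of a node meets only its own column and those of its ancestors. So this learner learns $\mathcal H$, and its entries after the first correspond to nodes on one path. The entry at a non-gap level $k$ contains the columns of the levels $j\preceq k$. The entry at a gap level $k$ contains the column of level $k$, and that of its child if there is one. Each entry contains only finitely much of any other column. Since the sequences along a path increase, this gives the stated inclusions.

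For 2, let $\varphi_e$ learn $\mathcal H$, and descend from $(e)$. At a non-gap level, extend the current sequence to a locking sequence for $L_\nu$. At a gap level the search succeeds. Otherwise $L_\nu\in\mathcal H$, and a locking sequence for it would satisfy the search. After locking at level $\ell$, extend to a text for that language.

At each gap level $j$, the conjecture contains a number of its column which is not in $\sigma_j$. No non-gap language on the path contains this number. So the conjecture is a separate entry and is not contained in $X_\ell$. ∎

The case without gaps already shows that the map is large.

**Corollary 14.** There are inclusion constraints $\delta_S$ for $S\subseteq\mathbb N$, finite when $S$ is finite, such that $[\delta_S]\subseteq[\delta_{S'}]$ iff $S'\subseteq S$.

*Proof.* Let $P_n$ be the two-level partial order whose comparability graph is a cycle of length $2n+6$. Let $\delta_S$ forbid entries which are ordered by inclusion as $P_n$, for any $n\in S$. If $S'\subseteq S$, the inclusion is immediate. If $n\in S'\setminus S$, apply Lemma 13 to $P_n$. The resulting class is not in $[\delta_{S'}]$. It is in $[\delta_S]$, because a cycle contains no other cycle as an induced subgraph. ∎

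Fix a deterministic two-counter machine $M$ for which halting from counter values $(n,0)$ is undecidable [Min67, Chapter 14]. It has an initial state $q_0$ and a different halting state $q_h$. Each other state has one instruction. This either increments a counter, or tests a counter for zero and decrements it if it is positive.

**Theorem 15.** There are a finite inclusion constraint $\delta$ and a computable sequence of finite inclusion constraints $\delta_n$ such that
$$[\delta]\subseteq[\delta_n]\iff M\text{ does not halt from }(n,0).$$
Hence inclusion of learning power is undecidable for finite inclusion constraints. No sound, effectively axiomatized theory proves all true inclusions between them.

*Proof.* Take relation symbols $R_1,\dots,R_m$, comprising $S$, $C_1$, $C_2$, one symbol $q$ for each state, and an unused last symbol $R_m$.

A *cell* in a run is a tuple of non-final positions
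$$o<b<a_1<\dots<a_m<u\qquad\text{with}\qquad X_o\subseteq X_{a_r}\subseteq X_u\text{ for all }r.$$
For cells $B,B'$, let $R_r(B,B')$ mean that $B$ ends before $B'$ begins and $X_{a_r(B)}\subseteq X_{b(B')}$. Put
$$\mathrm{Conf}_q(A,B_1,B_2,B)\iff q(A,B)\wedge C_1(B_1,B)\wedge C_2(B_2,B).$$
We think of $S$ as the successor relation, of $A$ as zero, and of $B_1,B_2$ as the counter values at time $B$.

**The constraint $\delta$** requires the following.

- **(P0)** No non-final entry equals the final entry.
- **(P1)** Distinct cells have distinct last positions.
- **(P2)** If $S(B,B')$, at most one position $j$ lies between the two cells, and any such $j$ satisfies $X_{o(B')}\subseteq X_j$.
- **(P3)** We never have both $q(A,B)$ and $q'(A',B)$ with $q\ne q'$.
- **(P4)** Suppose $\mathrm{Conf}_q(A,B_1,B_2,B)$ and $S(B,B')$.
  - If $q$ increments counter 1 and goes to $q'$, then $S(B_1,B^*)$ implies $\mathrm{Conf}_{q'}(A,B^*,B_2,B')$.
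  - If $q$ tests counter 1, going to $q'$ on zero and to $q''$ otherwise, then $B_1=A$ implies $\mathrm{Conf}_{q'}(A,B_1,B_2,B')$, and $S(B^*,B_1)$ implies $\mathrm{Conf}_{q''}(A,B^*,B_2,B')$.
  - The symmetric rules hold for counter 2.

An *initial chain* consists of cells $A_0,\dots,A_{n+1}$, with consecutive ones related by $S$, such that $\mathrm{Conf}_{q_0}(A_0,A_n,A_0,A_{n+1})$. A cell is *reachable* if it is the end of an initial chain extended by zero or more $S$-steps.

**The constraint $\delta_n$** concerns only runs in which some entry is not contained in the final entry. Call a cell *good* if all its entries are proper subsets of the final entry. A *signal after $B$* is a position between good cells $B$ and $B'$ with $S(B,B')$. The requirements are these.

- **(Q1)** If $j$ is a signal after the end of an initial chain of good cells, then $X_{j'}\subseteq X_j$ for every signal $j'$.
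- **(Q2)** Let $j,j'$ be signals after $B,B'$, respectively, where $S(B,B')$. If $X_{j'}\subseteq X_j$, then $X_{j''}\subseteq X_{j'}$ for every signal $j''$.
- **(Q3)** If $j$ is a signal after $B$, and $q_h(A,B)$ for a good cell $A$, then $X_{j'}\not\subseteq X_j$ for every signal $j'\ne j$.

All requirements are universal statements about boundedly many positions. As noted in Section 3, they define finite inclusion constraints, computably in $n$.

*Claim 1.* If $M$ halts from $(n,0)$, then $[\delta]\not\subseteq[\delta_n]$.

Let $M$ halt after $t_h$ steps, and put $N=n+1+t_h$. Lay out positions for cells $B_0,\dots,B_{N+1}$. Put one gap between consecutive cells and one further position $\ell$ at the end.

Prescribe $S(B_i,B_{i+1})$ for all $i\le N$. If the configuration after $t\le t_h$ steps is $(q,n_1,n_2)$, also prescribe
$$\mathrm{Conf}_q(B_0,B_{n_1},B_{n_2},B_{n+1+t}).$$
This is possible since $n_1,n_2\le n+t$. Let $\prec$ be generated by:

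- $o\prec a_r\prec u$ within each cell;
- $a_r(B)\prec b(B')$ for each prescribed $R_r(B,B')$;
- $i\prec\ell$ for every other non-gap position $i$.

Take $\mathcal H$ from Lemma 13, and consider a run of its learner from part 1. Every cell in this run is one of the $B_i$, for the following reason. Its positions are non-final, so none has label $\ell$. Its middle entries $a_r$ each contain an earlier entry and lie in a later non-final one. So they are $a$-positions of the layout. They share a lower bound $o$, so they are the $m$ such positions of one $B_i$, and $o=o(B_i)$. The order of positions then determines $b$. Since $R_m$ is unused, $u(B_i)$ is the only possible upper bound.

The relations between these cells are exactly the prescribed ones. So (P1), (P3) and (P4) hold. Lemma 13(1) gives (P0) and (P2). Thus $\mathcal H\in[\delta]$.

Now take any learner of $\mathcal H$ and its subrun from Lemma 13(2). Some entry is not contained in the final one, all $B_i$ are good, and the gap after $B_i$ is a signal for each $i\le N$. Suppose $\delta_n$ held. By (Q1), the signal after $B_{n+1}$ would contain all signals. By (Q2) and induction, so would the signal after $B_N$. This contradicts (Q3), and proves the claim.

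*Claim 2.* If $M$ does not halt from $(n,0)$, then $[\delta]\subseteq[\delta_n]$.

First consider any run satisfying $\delta$, and an $S$-chain $A_0,\dots,A_{n+1+t}$ extending an initial chain. By (P4) and induction on $t$, we have $\mathrm{Conf}_q(A_0,A_{n_1},A_{n_2},A_{n+1+t})$, where $(q,n_1,n_2)$ is the configuration after $t$ steps. By (P3),
$$\text{no reachable cell }B\text{ satisfies }q_h(A,B)\text{ for any }A.\tag{1}$$

Let $h$ be a total $\delta$-learner of $\mathcal L$. We first delay it, as in [KP14, Theorem 10]. A *change point* is either $\lambda$ or a prefix of the text at which $h$ changes its index. At time $s$, select the longest change point $\rho\subseteq T[s]$ with $\mathrm{content}(\rho)\subseteq W^s_{h(\rho)}$.

On a text for $L\in\mathcal L$, the selected points form a finite chain $\rho_1\subsetneq\dots\subsetneq\rho_v$ ending in the last change point. The sets $X_j=W_{h(\rho_j)}$ form a subrun of the run of $h$, so they satisfy $\delta$.

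Call $j$ *refuted* if some extension of $\rho_j$ over $X_j$ makes $h$ output an index different from $h(\rho_j)$. This is a $\Sigma^0_1$ condition. By (P0), $v$ is not refuted.

Let $\Phi_j$ say that $j-1$ is the last position of a reachable cell in $(X_1,\dots,X_j)$. This is a finite positive Boolean combination of inclusions between enumerable sets, and so it is $\Pi^0_2$, uniformly in their indices.

When $\rho_j$ is selected, our new learner issues an entry
$$Y_j=\begin{cases}
X_j,&\text{if }j\text{ is not refuted};\\
\mathbb N,&\text{if }j\text{ is refuted and }\Phi_j\text{ holds};\\
\mathbb N\setminus\{\langle j,x\rangle\}\text{ for some }x,&\text{otherwise.}
\end{cases}$$

An index for such a set is computable. Enumerate $X_j$ until a refutation is found. Then place a marker on an unlisted number $\langle j,x\rangle$, and at each later stage list the least unlisted, unmarked number. Since $\Phi_j$ is $\Pi^0_2$, there is a decidable set of stages which is infinite iff $\Phi_j$ holds. At these stages, move the marker to a larger unlisted number of the form $\langle j,x\rangle$.

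As $Y_v=X_v=L$, the new learner learns $\mathcal L$. For distinct refuted positions $j,j'$ we have
$$Y_{j'}\subseteq Y_j\iff Y_j=\mathbb N\iff\Phi_j.\tag{2}$$

We check $\delta_n$ for $(Y_1,\dots,Y_v)$. We may assume $L\ne\mathbb N$. A refuted entry omits at most one number, so it is not a proper subset of $L$. Hence good cells consist of unrefuted positions. They are therefore also cells of $(X_1,\dots,X_v)$, with the same relations.

Let $j$ be a signal after $B$. By (P2), we have $j=u(B)+1$ and $X_{j+1}\subseteq X_j$. Then $\rho_{j+1}$ is a later change point with content in $X_j$, so $j$ is refuted. By (P1), $\Phi_j$ holds iff $B$ is reachable. So (2) shows that a signal after $B$ equals $\mathbb N$ if $B$ is reachable, and contains no other signal if $B$ is not.

Now (Q1) holds because the end of an initial chain is reachable. (Q2) holds because reachability is preserved by $S$. (Q3) holds by (1). This proves the claim and the equivalence.

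The last assertion of the theorem follows because the inputs on which $M$ does not halt are not computably enumerable. ∎
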